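\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gmix}{\mathcal{G}^{\mathrm{mix}}}
\newcommand{\QD}{\mathcal{Q}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Learnability Beyond Regret: A Two-Sided Triplex Inequality}
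\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize online learnability for performance measures that are convex functions of the empirical distribution of play. These include external and $\Phi$-regret, Blackwell's approachability, calibration, and regret with global costs. The Triplex Inequality of Rakhlin, Sridharan and Tewari bounds the value $\Val_T$ of such a game through a sequential complexity, and gives a sufficient condition only. We prove that $D_T\le \Val_T\le D_n+2\rad_k+8kT^{-1/n}$ for all $n$ and $k$, where $D_n$ is a shattering parameter and $\rad_k$ is the classical, non-sequential, Rademacher complexity. One dimension therefore decides learnability, and determines the limiting value exactly, for every uniform Glivenko--Cantelli class. In convex games, and whenever mixed strategies are charged their expected payoff, the Rademacher term disappears and boundedness is the only assumption. In particular, we obtain a necessary and sufficient condition for approachability in an arbitrary normed space. We also show that the Rademacher term is needed in general and that the exponent $1/n$ cannot be raised above $1/(n-2)$.
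\end{abstract}

\section{Introduction}

Rakhlin, Sridharan and Tewari \cite{RST11} placed many notions of performance in one repeated game and bounded its value by the \emph{Triplex Inequality}. The inequality establishes learnability from two facts. The learner must be able to do well when the adversary's mixed move is announced, and the class defining the performance measure must obey a uniform law of large numbers for martingales. The first fact alone is not sufficient, and the second is not necessary. The purpose of this paper is to close the gap between them.

For external regret the corresponding gap has been closed. Learnability is decided by Littlestone's dimension for classification \cite{Lit88,BPS09}, by the sequential fat-shattering dimension for regression \cite{RST15}, and by the sequential minimax dimension of Raman, Subedi and Tewari \cite{Raman23} for every bounded loss. The last result is the closest predecessor of ours.

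Beyond external regret, the general results known to us give sufficient conditions. Blackwell's one-shot condition \cite{Bla56} suffices under martingale convergence, and \cite{RST11} shows that where martingale convergence fails, \emph{some} one-shot approachable game is not approachable. This does not decide a given game. The reductions of \cite{GGM08,ABH11,FP26} need a no-regret algorithm over the deviations or tests. Work on swap regret \cite{DDFG24,PR24}, and then on calibration and approachability \cite{Peng25,FGMS25,FM26}, avoids this requirement and uses the geometry of the outcomes and actions instead. It shows that sequential complexity can greatly overstate the difficulty of a game, but it does not say which games are learnable.

We make three contributions.
\begin{itemize}
\item We prove a two-sided inequality (Theorem~\ref{thm:main}). The one-shot term of the Triplex Inequality is replaced by a shattering parameter that is also a \emph{lower} bound on the value, and the sequential complexity is replaced by the i.i.d.\ Rademacher complexity. In convex games no Rademacher term remains (Theorem~\ref{thm:convex}). For every class, the original inequality can moreover be applied separately to the pieces of a finite cover (Theorem~\ref{thm:local}).
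\item We show that both remainder terms are needed. In particular, the horizon required for learning can be exponential in the dimension, whereas for external regret it is polynomial \cite{Raman23}.
\item We derive necessary and sufficient conditions for $\Phi$-regret with arbitrary $\Phi$ and for approachability in arbitrary normed spaces. For expected payoffs the latter is simple to state: the learner can steer the \emph{average} of the payoffs to a convex target if and only if it can steer their \emph{convex hull} to the target.
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{lem:price} adapts Littlestone's Standard Optimal Algorithm, with real thresholds as in \cite{Raman23}. Blocks of geometrically decreasing length appear in \cite{DDFG24,PR24}. Replacing a block by a small sample is Maurey's empirical method \cite{Pis81}. The step we believe to be new is a scheduling argument (Lemma~\ref{lem:ledger}) that turns weights chosen in hindsight into uniform weights. It takes the place of the aggregation of experts used for external regret.

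Our results concern performance measures that are convex and time-invariant. All five examples in \cite[Section~2.1]{RST11} are of this kind, but the original inequality also allows other measures, and we do not treat those. Our gain is an exact criterion. For problems already known to be learnable, the works cited above usually give faster rates.

Section~\ref{sec:setting} defines the game. The general results are in Section~\ref{sec:upper}, and their sharpness is the subject of Section~\ref{sec:lower}. Section~\ref{sec:examples} specializes them, and Section~\ref{sec:highprob} gives a bound in probability. The longer proofs are in the appendix.

\section{The Setting}\label{sec:setting}

Let $\F$ and $\X$ be nonempty sets, let $\Z=\F\times\X$, and let $\QD$ be the set of finitely supported distributions on $\F$. In round $t$ the learner announces $q_t\in\QD$, the adversary selects $x_t\in\X$, and $f_t$ is drawn from $q_t$. Both players then see $z_t=(f_t,x_t)$. Performance is measured by a nonempty class $\G\subseteq[-1,1]^\Z$ of \emph{tests}:
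\begin{equation}\label{eq:reg}
\Reg_T=\sup_{g\in\G}\frac1T\sum_{t=1}^T g(z_t).
\end{equation}
This quantity is unchanged if $\G$ is replaced by its convex hull $\conv\G$.

For a bounded function $s:\Z\to\reals$, let $\val(s)=\inf_{q\in\QD}\sup_{x\in\X}\En_{f\sim q}\,s(f,x)$. We have
\begin{equation}\label{eq:val}
s\le s'\ \Rightarrow\ \val(s)\le\val(s'),\qquad \val(as+b)=a\val(s)+b\quad(a\ge0,\ b\in\reals).
\end{equation}
The value of the repeated game is
\[
\Val_T(\G)=\inf_{q_1}\sup_{x_1}\En_{f_1\sim q_1}\cdots\inf_{q_T}\sup_{x_T}\En_{f_T\sim q_T}\Reg_T=\val_{z_1}\cdots\val_{z_T}\Reg_T .
\]
The learner may restart at any time, so $T\Val_T$ is subadditive and $\Val_\infty=\lim_T\Val_T$ exists. We call the game \emph{learnable} if $\Val_\infty\le0$.

\begin{remark}
Finite supports spare us questions of measurability. The proofs of Theorems~\ref{thm:main} and~\ref{thm:local} use no property of $\val$ other than \eqref{eq:val}. These two theorems therefore hold verbatim for the Borel mixed strategies of \cite{RST11}, with outer expectations where needed.
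\end{remark}

\subsection{Examples}

\begin{example}[External and $\Phi$-regret]\label{eg:phi}
For a loss $\ell:\Z\to[0,1]$ and a set $\Phi$ of maps $\F\to\F$, take $g_\phi(f,x)=\ell(f,x)-\ell(\phi(f),x)$. Constant maps give external regret.
\end{example}

\begin{example}[Blackwell's approachability]\label{eg:blackwell}
Let $u$ map $\Z$ into a normed space $\mathcal B$, and let $S\subset\mathcal B$ be nonempty, closed and convex. Suppose that $S$ and all payoffs lie in the ball of radius $1/2$. The tests $g_\xi(z)=\xi(u(z))-\sup_{c\in S}\xi(c)$ with $\|\xi\|_*\le1$ make $\Reg_T$ the distance from the average payoff to $S$.
\end{example}

\begin{example}[Calibration]
Let $\F$ be a simplex and $\X$ its set of vertices. The tests $\frac12\ind{\|f-p\|_1\le r}\langle\xi,f-x\rangle$, with $p\in\F$, $r>0$ and $\|\xi\|_\infty\le1$, give half the calibration error studied in \cite{RST11}.
\end{example}

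\begin{example}[Global costs]
Here $\Reg_T=\|\frac1T\sum_t f_t\odot x_t\|-C(\frac1T\sum_tx_t)$, where $\odot$ is the coordinatewise product, $\F$ is a simplex, $\X$ is the unit cube, and $C(x)=\inf_{f}\|f\odot x\|$. The function $C$ is Lipschitz, and it is concave by a lemma of \cite{RST11}. It is thus an infimum of uniformly bounded affine functions, and $\Reg_T$ has the form \eqref{eq:reg} after scaling.
\end{example}

\subsection{Notation}

We write $z_{1:t}=(z_1,\ldots,z_t)$, $[n]=\{1,\ldots,n\}$, and $\Delta(n)$ for the probability simplex in $\reals^n$. A distribution in an argument of $g$ stands for an expectation. With independent uniform signs $\epsilon_i$, the classical and the sequential Rademacher complexities are
\[
\rad_k(\G)=\sup_{z_1,\ldots,z_k}\En\sup_{g\in\G}\frac1k\sum_{i=1}^k\epsilon_ig(z_i),
\qquad
\Rad_k(\G)=\sup_{\mathbf z}\En\sup_{g\in\G}\frac1k\sum_{i=1}^k\epsilon_ig(\mathbf z_i(\epsilon_{1:i-1})),
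\]
where $\mathbf z_i:\{\pm1\}^{i-1}\to\Z$. Clearly $0\le\rad_k\le\Rad_k$. We omit $\G$ when it is clear from the context.

\section{General Upper Bounds}\label{sec:upper}

We first recall the bound to be improved. In \cite[Theorems~1 and~2]{RST11}, take the payoff to be zero, the transformed payoffs to be the functions $-g$, and the cumulative payoff to be the average. The first of the three terms vanishes. For Borel mixed strategies, under the compactness assumptions made there, the Triplex Inequality becomes
\begin{equation}\label{eq:triplex}
\Val_T(\G)\le v_T(\G)+2\Rad_T(\G),\qquad
v_T(\G)=\sup_{p_1}\inf_{q_1}\cdots\sup_{p_T}\inf_{q_T}\sup_{g\in\G}\frac1T\sum_{t=1}^Tg(q_t,p_t),
\end{equation}
where the $p_t$ are distributions on $\X$. We use \eqref{eq:triplex} for comparison only.

\subsection{A Two-Sided Triplex Inequality}

A \emph{tree of depth $n$} is a sequence of maps $s_t:\Z^t\to[-1,1]$, $t\in[n]$. We think of the node $z_{1:t-1}$ as carrying the scalar game $s_t(z_{1:t-1},\cdot)$, and call $\val(s_t(z_{1:t-1},\cdot))$ the \emph{value of the node}.

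\begin{definition}\label{def:shatter}
A set $K\subseteq[-1,1]^\Z$ \emph{$\gamma$-shatters} a tree $s$ of depth $n$ if every node has value at least $\gamma$ and
\[
\forall z_{1:n}\in\Z^n\quad\exists g\in K\quad\forall t\in[n]:\qquad g(z_t)\ge s_t(z_{1:t}).
\]
The \emph{shattering level} $D_n(\G)$ is the supremum of all $\gamma$ such that $\conv\G$ $\gamma$-shatters some tree of depth $n$. The \emph{dimension} $\dim_\gamma(\G)$ is the number of $n\ge1$ with $D_n(\G)>\gamma$.
\end{definition}

The constant tree $-1$ shows that $D_n\in[-1,1]$. Truncating a tree shows that $D_n$ is nonincreasing in $n$.

\begin{theorem}[\textbf{Two-Sided Triplex Inequality}]\label{thm:main}
For every class $\G$ and all integers $n,k,T\ge1$,
\[
D_T(\G)\ \le\ \Val_T(\G)\ \le\ D_n(\G)+2\rad_k(\G)+8k\,T^{-1/n}.
\]
\end{theorem}

Letting first $T$, and then $n$ and $k$, tend to infinity gives the following.

\begin{corollary}\label{cor:char}
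If $\rad_k(\G)\to0$, then $\Val_\infty(\G)=\lim_nD_n(\G)$. In particular, the game is learnable if and only if $\dim_\gamma(\G)<\infty$ for every $\gamma>0$.
\end{corollary}

\paragraph{Discussion of Theorem~\ref{thm:main}}
\begin{itemize}
\item We have $\rad_k\le\Rad_k$ and $D_n\le\Val_n\le v_n+2\Rad_n$. Whenever the two terms of \eqref{eq:triplex} tend to zero, Theorem~\ref{thm:main} therefore proves learnability too. The converse fails: Theorem~\ref{thm:rate} gives a game with $D_3\le0$ and $\rad_k\to0$ in which $\Rad_T\ge1/2$ for all $T$.

\item The hypothesis $\rad_k\to0$ is the usual one in statistical learning. It holds for VC classes and for classes whose classical fat-shattering dimension is finite at all scales \cite{ABCH97}. Thresholds, balls and half-spaces in a fixed dimension satisfy it, although their sequential complexity does not vanish.

\item Constant trees show that $D_n\ge\sup_{g\in\conv\G}\val(g)$. Requiring this supremum to be nonpositive is Blackwell's half-space condition. The general definition lets the adversary settle on the test gradually. It involves no average over rounds and no expectation over trajectories.

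\item The convex hull is needed. Let $\F=\{1,2\}$, let $\X$ be a point, and let $g_i(f)=\ind{f=i}$. Then $\Val_T\ge1/2$, but $\{g_1,g_2\}$ does not $\gamma$-shatter a tree of depth two for any $\gamma>0$.

\item The upper bound is proved as follows. If $D_n<\gamma$, the learner has a plan of $n$ moves that succeeds at level $\gamma$, provided the moves may be reweighted afterwards. The weights are not known in advance. The learner therefore repeats the first move for a long block, the second for a much shorter block, and so on, and keeps these rounds in stock. Each completed plan uses up stock in the proportions given by its weights. When the stock for one move runs out, the much smaller stocks for the later moves are written off and the plan resumes from that move. The term $\rad_k$ arises when a finished block is represented by $k$ of its rounds. This happens after the block has been played, so the adversary's adaptivity plays no role.
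\end{itemize}

\subsection{When the Game is Convex}

Call the game \emph{convex} if $\F$ is a convex subset of a vector space and $g(\cdot,x)$ is convex for all $g\in\G$ and $x\in\X$. Every game has a convex \emph{mixed extension} $\Gmix$, in which the learner's moves are the elements of $\QD$ and the tests are $(q,x)\mapsto g(q,x)$. This is the model used in \cite{DDFG24,FP26,FM26}.

\begin{definition}
The \emph{hindsight value} is
\[
H_n(\G)=\inf_{f_1}\sup_{x_1}\cdots\inf_{f_n}\sup_{x_n}\ \min_{\lambda\in\Delta(n)}\ \sup_{g\in\G}\sum_{t=1}^n\lambda_t\,g(f_t,x_t).
\]
\end{definition}

Here the learner chooses the weight of each round after the game is over, and may ignore all rounds but one.

\begin{lemma}\label{lem:basic}
In every game, $D_n(\G)\le H_n(\G)$, $H_n(\Gmix)\le H_n(\G)$ and $\Val_T(\Gmix)\le\Val_T(\G)$.
\end{lemma}

\begin{theorem}\label{thm:convex}
In a convex game, $\Val_T$ is unchanged if the learner must play deterministically, and for all $n,T\ge1$,
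\[
D_T\ \le\ H_T\ \le\ \Val_T\ \le\ D_n+8\,T^{-1/n}.
\]
Hence $\Val_\infty=\lim_nD_n=\lim_nH_n$, and the game is learnable if and only if $\dim_\gamma<\infty$ for every $\gamma>0$.
\end{theorem}

Nothing is assumed here about the size of $\F$, $\X$ or $\G$. In terms of horizons, for $\gamma>0$ we have $\Val_T>\gamma$ when $T\le\dim_\gamma$, and $\Val_T\le\gamma$ when $T\ge(16/\gamma)^{1+\dim_{\gamma/2}}$.

\subsection{Localization}

The next result needs neither convexity of the game nor a bound on $\rad_k$.

\begin{theorem}\label{thm:local}
Suppose that nonempty classes $K_1,\ldots,K_n\subseteq[-1,1]^\Z$ cover $\conv\G$. If $m$ divides $T$, then
\[
\Val_T(\G)\le\max_{j\in[n]}\Val_m(K_j)+8\,(m/T)^{1/n}.
\]
\end{theorem}

Wherever \eqref{eq:triplex} applies, the maximum is at most $\max_j\{v_m(K_j)+2\Rad_m(K_j)\}$. The two terms of the Triplex Inequality may thus be traded off separately on each piece, and other methods may be used on the pieces where it fails. For $n=1$ the remainder can be dropped by subadditivity, and we recover \eqref{eq:triplex}.

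\begin{corollary}\label{cor:local}
Let $\mathcal C$ be the closure of $\conv\G$ under pointwise convergence. Then
\[
\Val_\infty(\G)=\sup_{g\in\mathcal C}\ \inf_{U\ni g}\ \Val_\infty(U),
\]
where $U$ ranges over the relatively open subsets of $\mathcal C$ that contain $g$.
\end{corollary}

If $\G$ spans a finite-dimensional space, the infimum equals $\val(g)$. The corollary is then Blackwell's principle that a convex set is approachable when every half-space containing it is. With neighborhoods in place of single tests, the principle holds for every class.

\section{Lower Bounds}\label{sec:lower}

Exhibiting a shattered tree proves a lower bound on the value. In the settings of Corollary~\ref{cor:char} and Theorem~\ref{thm:convex}, this technique always reaches the limiting value. We now examine the two remainder terms of Theorem~\ref{thm:main}. The first cannot be removed, and its coefficient cannot be made smaller than $1/4$.

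\begin{proposition}\label{prop:iid}
For every $\rho\in(0,1]$ there is a game with $D_2\le0$, $\rad_k\le\rho$ for all $k$, and $\Val_T\ge\rho/4$ for all $T$.
\end{proposition}

\begin{proof}
Let $\X=\{1,2,\ldots\}$ and $\F=\{0\}\cup\X$. For $y\in[-\rho,\rho]^\X$, set $g_y(0,x)=y_x/2$ and $g_y(i,x)=-y_i$ for $i\ge1$. Clearly $\rad_k\le\rho$. The moves $f_1=0$, $f_2=x_1$ with weights $(2/3,1/3)$ show that $H_2\le0$, so $D_2\le0$.

Now let the adversary play $x_t=t$. Let $n_i\in\{0,1\}$ count the rounds with $z_t=(0,i)$, and let $m_i$ count those with $f_t=i$. Then
\[
T\,\Reg_T=\rho\sum_i|n_i/2-m_i|\ge\frac\rho4\sum_i(n_i+m_i)=\frac{\rho T}4.\qedhere
\]
\end{proof}

If $y_x/2$ is replaced by $y_x$, the game becomes learnable, since every odd round can be cancelled by the next one. Both games have $D_n=0$ for all $n\ge2$. For sampled play, some hypothesis in Corollary~\ref{cor:char} is therefore unavoidable.

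The second remainder has essentially the right exponent, in both Theorem~\ref{thm:main} and Theorem~\ref{thm:convex}.

\begin{theorem}\label{thm:rate}
For every $n\ge3$ and $\alpha\in(0,1/4]$ there is a game with countable $\F$ and $\X$ such that
\begin{itemize}
\item[(a)] $H_n(\G)\le0$, and hence $D_n(\G)\le0$ and $D_n(\Gmix)\le0$;
\item[(b)] $\rad_k(\G)\le\sqrt{2(n+\log(2k+1))/k}$ for all $k$, while $\Rad_T(\G)\ge1/2$ for all $T$;
\item[(c)] $\Val_T(\G)\ge\Val_T(\Gmix)\ge\alpha/2$ for all $T\le\frac14(4\alpha)^{-(n-2)}$.
\end{itemize}
\end{theorem}

These games are learnable by Corollary~\ref{cor:char}. For a given $T$, the choice $4\alpha=(4T)^{-1/(n-2)}$ yields $\Val_T\ge\frac1{32}T^{-1/(n-2)}$. The choice $\alpha=1/8$ yields a game of dimension less than $n$ at every positive scale whose value is at least $1/16$ for all $T\le 2^{n-4}$.

\section{Examples and Comparison to Known Results}\label{sec:examples}

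\subsection{$\Phi$-Regret}

In Example~\ref{eg:phi}, the term $\ell(f,x)$ is common to all tests and does not affect $\rad_k$. Theorem~\ref{thm:convex} and Corollary~\ref{cor:char} give the following.

\begin{corollary}
Let $\ell$ and $\Phi$ be arbitrary, and let $\G=\{g_\phi:\phi\in\Phi\}$.
\begin{itemize}
\item[(a)] The $\Phi$-regret game with expected losses is learnable if and only if $\dim_\gamma(\Gmix)<\infty$ for all $\gamma>0$.
\item[(b)] Suppose that the functions $(f,x)\mapsto\ell(\phi(f),x)$ form a class with $\rad_k\to0$. Then the game with sampled moves is learnable if and only if $\dim_\gamma(\G)<\infty$ for all $\gamma>0$.
\end{itemize}
\end{corollary}

\paragraph{External regret.} By the finite-dimensional minimax theorem, the terminal payoff in $H_n$ equals $\sup_{g\in\conv\G}\min_tg(z_t)$. With $\G$ in place of $\conv\G$, this is the payoff behind the sequential minimax dimension \cite{Raman23}. For external regret, that paper obtains $\Val_T\le\gamma+O(\sqrt{d\log T/T})$ when its dimension at scale $\gamma$ is $d$. The proof runs exponential weights over a family of experts, one of which does well against the best comparator. It uses the fact that all tests depend on the learner's move through the same scalar loss. Theorem~\ref{thm:rate} shows that no such polynomial bound in terms of $\dim_\gamma$ holds for general tests.

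\paragraph{Certificates.} Methods based on accuracy certificates \cite{NOR10}, like the ellipsoid method for correlated equilibria \cite{PR08}, make queries first and choose a mixture afterwards. Suppose that a deterministic algorithm queries an arbitrary map $x:\F\to\X$ at $n$ points and returns weights with $\sup_g\sum_t\lambda_tg(f_t,x(f_t))\le\gamma$. Since no query needs to be repeated, $H_n(\G)\le\gamma$. Hence $\Val_T(\Gmix)\le\gamma+8T^{-1/n}$. Every such algorithm can thus be converted into an online one. By Theorem~\ref{thm:rate}, an exponential cost for the conversion is unavoidable in general.

\subsection{Blackwell's Approachability}

In Example~\ref{eg:blackwell}, call $S$ \emph{approachable} if $\Val_T\to0$.

\begin{corollary}\label{cor:blackwell}
Let $\mathcal B$ be any normed space.
\begin{itemize}
\item[(a)] Suppose that $\F$ is convex and $u$ is affine in $f$. Then $S$ is approachable if and only if for every $\gamma>0$ there is an $n$ such that a deterministic learner can force $\conv\{u(z_1),\ldots,u(z_n)\}$ to come within distance $\gamma$ of $S$. For such $\gamma$ and $n$, we have $\Val_T\le\gamma+8T^{-1/n}$.
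\item[(b)] Suppose that $\mathcal B$ has Rademacher type $p>1$, and let $\F$ and $u$ be arbitrary. Then $S$ is approachable if and only if $\dim_\gamma<\infty$ for all $\gamma>0$.
\end{itemize}
\end{corollary}

\begin{proof}
The terminal payoff in $H_n$ is the distance between $S$ and the convex hull of the payoffs, so (a) is Theorem~\ref{thm:convex}. For (b), note that
\[
\rad_k\le\sup_{z_{1:k}}\En\Big\|\frac1k\sum_i\epsilon_iu(z_i)\Big\|+\frac1{2\sqrt k}=O(k^{1/p-1}+k^{-1/2}),
\]
and apply Corollary~\ref{cor:char}.
\end{proof}

Both statements concern the individual game. The martingale convergence required in \cite{RST11} holds on the unit ball of a Banach space only if the space is superreflexive \cite{Pis75}. Part (a) covers $\ell_1$, $\ell_\infty$ and $C[0,1]$ as well. Part (b) also goes further, since there are nonreflexive spaces of type $2$ \cite{Jam78}.

\subsection{Calibration}

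We close with a forecasting game in which the one-shot term is zero, $\rad_k$ vanishes, and the shattering level identifies a positive limiting value. Let $\F=[0,1]$ and $\X=(0,1)$. The forecasts should have the same empirical distribution as the outcomes, and they should be too high as often as too low. These are simple versions of marginal and probabilistic calibration \cite{GBR07}. The tests are
\[
\pm\big(\ind{x\le\theta}-\ind{f\le\theta}\big)\quad(\theta\in[0,1]),\qquad\pm\tfrac12\sign(x-f).
\]
Answering a distribution $p$ with $q=p$ gives every test mean zero. The tests take $O(k)$ patterns of values on $k$ points, so $\rad_k\to0$.

\begin{proposition}
In this game $\Val_\infty=\lim_nD_n=1/4$.
\end{proposition}

\begin{proof}
Along each path, define open intervals starting from $I_1=(0,1)$. If $x_t\in I_t$ and $f_t\ne x_t$, set $s_t=1/4$. In this case let $I_{t+1}=I_t\cap(x_t,1)$ if $f_t<x_t$, and $I_{t+1}=I_t\cap(x_t,f_t)$ if $f_t>x_t$. Otherwise set $s_t=-1$ and $I_{t+1}=I_t$. The intervals are nonempty. Every node has value $1/4$, because $I_t$ contains a point that is not an atom of $q$. For $\theta\in I_{n+1}$, the function
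\[
\tfrac12\big(\ind{x\le\theta}-\ind{f\le\theta}\big)+\tfrac14\sign(x-f)
\]
lies in $\conv\G$ and equals $1/4$ at every $z_t$ with $s_t=1/4$. Thus $D_n\ge1/4$.

For the upper bound, play $f_t=x_{t-1}$, with $x_0$ arbitrary, unless $4$ divides $t$. In the remaining rounds play $0$ or $1$, so that $\sign(x_t-f_t)$ opposes the sum of the previous signs. Each threshold test sums to at most $T/4+1$. The absolute sum of signs grows by at most $2$ in every four rounds. Hence $D_T\le\Val_T\le1/4+O(1/T)$.
\end{proof}

\section{High Probability Bounds}\label{sec:highprob}

The proof of Theorem~\ref{thm:main} gives an inequality on every path, so a tail bound requires only one scalar martingale.

\begin{theorem}\label{thm:highprob}
Fix $n,k,T\ge1$ and $\gamma>D_n(\G)$. There is a strategy such that, for every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T\le\gamma+2\rad_k(\G)+8k\,T^{-1/n}+\sqrt{2\log(1/\delta)/T}.
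\]
\end{theorem}

\appendix
\section{Proofs of the General Bounds}

We begin with three lemmas. The first passes from a pathwise inequality to the value.

\begin{lemma}\label{lem:path}
Let $s$ be a tree of depth $T$ and let $b\in\reals$. If every node has value at most $\gamma$, and $\Reg_T\le\frac1T\sum_ts_t(z_{1:t})+b$ on every path, then $\Val_T\le\gamma+b$. The same holds with all three inequalities reversed.
\end{lemma}

\begin{proof}
Apply $\val_{z_T},\ldots,\val_{z_1}$ to both sides, in this order. When $\val_{z_t}$ is applied, $s_t/T$ is the only term on the right that depends on $z_t$. By \eqref{eq:val}, it can be replaced by $\gamma/T$.
\end{proof}

The second lemma extracts a plan of $n$ moves from the absence of a shattered tree. We call the functions $c_j$ below \emph{prices}.

\begin{lemma}\label{lem:price}
If $\gamma>D_n(\G)$, there is a tree $c$ of depth $n$ whose nodes all have value less than $\gamma$ and which has the following property. For every path $z_{1:n}$, no $g\in\conv\G$ satisfies $g(z_j)>c_j(z_{1:j})$ for all $j\in[n]$.
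\end{lemma}

\begin{proof}
Fix $\beta>D_n$ and $\eta>0$ with $\beta+\eta<\gamma$. For $r\ge1$, call $K\subseteq\conv\G$ \emph{$r$-large} if it $\beta$-shatters a tree of depth $r$. Call it $0$-large if it is nonempty. Supersets of $r$-large sets are $r$-large, the empty set is never $r$-large, and $\conv\G$ is not $n$-large.

\emph{Claim.} If $r\ge1$ and $K$ is not $r$-large, there is $c:\Z\to[-1,1]$ with $\val(c)\le\beta+\eta$ such that none of the sets $\{g\in K:g(z)>c(z)\}$, $z\in\Z$, is $(r-1)$-large.

If $K$ is not $(r-1)$-large, take $c\equiv-1$. Otherwise define
\[
b(z)=\sup\big\{a\in[-1,1]:\ \{g\in K:g(z)\ge a\}\text{ is $(r-1)$-large}\big\},
\]
noting that $a=-1$ qualifies. Suppose that $\tau=\val(b)-\beta$ is positive, and put $s_1=\max\{b-\tau,-1\}$. Then $\val(s_1)\ge\beta$, and each set $\{g\in K:g(z)\ge s_1(z)\}$ is $(r-1)$-large. Place $s_1$ at the root and, if $r>1$, attach below each $z$ a tree shattered by the corresponding set. This shows that $K$ is $r$-large, a contradiction. Hence $\val(b)\le\beta$.

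Take $c=\min\{b+\eta,1\}$, so that $\val(c)\le\beta+\eta$. If $c(z)=1$, the set in the claim is empty. Otherwise it is contained in $\{g\in K:g(z)\ge b(z)+\eta\}$, which is not $(r-1)$-large by the definition of $b$. This proves the claim.

Apply the claim to $\conv\G$ with $r=n$ to get $c_1$. Apply it to $\{g\in\conv\G:g(z_1)>c_1(z_1)\}$ with $r=n-1$ to get $c_2(z_1,\cdot)$, and so on. After $n$ steps the remaining set is not $0$-large, so it is empty.
\end{proof}

The third lemma is the scheduling argument. An \emph{account} is an affine function $a:\conv\G\to[-2,2]$. Accounts $a^1,\ldots,a^n$ are \emph{balanced} if no $g$ makes all of them positive. In that case the convex set $\{(a^1(g),\ldots,a^n(g)):g\in\conv\G\}$ misses the open positive orthant of $\reals^n$. A separating hyperplane gives $\lambda\in\Delta(n)$ with
\begin{equation}\label{eq:lambda}
\sum_{j=1}^n\lambda_ja^j(g)\le0\qquad\text{for all }g\in\conv\G.
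\end{equation}

\paragraph{The schedule.} Fix $n$, $k$ and $T\ge4^n$. Let $B=\lfloor T^{1/n}\rfloor$ and $w_j=B^{n-j}$. We maintain $n$ queues of \emph{tokens}, all empty at the start. A token has an account and a remaining weight. The first token of a queue is its \emph{head}. The following steps are repeated until $T$ rounds have been played.

\begin{itemize}
\item \emph{Play.} If some queue is empty, let $j$ be the first such queue. Play a \emph{block} of $kw_j$ rounds, said to be at level $j$. When the block is complete, place $k$ tokens of weight $w_j$ in queue $j$.
\item \emph{Settle.} If no queue is empty, let the heads have accounts $a^1,\ldots,a^n$ and weights $r_1,\ldots,r_n$. Take $\lambda$ as in \eqref{eq:lambda} and let $\theta=\min\{r_i/\lambda_i:\lambda_i>0\}$. Subtract $\theta\lambda_i$ from each $r_i$. Let $j$ be the first index whose weight is now zero. Remove the head of queue $j$, and discard all tokens in queues $j+1,\ldots,n$.
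\end{itemize}

A settlement takes no rounds and removes at least one token, so play always resumes. The last block may be incomplete. The nonempty queues always form an initial segment of $[n]$, and all later queues are emptied whenever a head is removed. Consequently,
\begin{equation}\label{eq:invariant}
\text{each token in queue $j$ comes from a block played under the current heads of queues $1,\ldots,j-1$.}
\end{equation}
Each application will assign an account $a_t$ to round $t$, and accounts $a_{I,1},\ldots,a_{I,k}$ to the tokens of a completed block $I$. Define
\[
e_I=\sum_{t\in I}a_t-\frac{|I|}{k}\sum_{i=1}^ka_{I,i}.
\]

\begin{lemma}\label{lem:ledger}
If the accounts of the heads are balanced at every settlement, then for all $g\in\conv\G$,
\[
\sum_{t=1}^Ta_t(g)\le\sum_{I\text{ completed}}e_I(g)+8k\,T^{1-1/n}.
\]
\end{lemma}

\begin{proof}
The difference $\sum_ta_t-\sum_Ie_I$ is the sum of the accounts of all tokens, multiplied by their initial weights, plus the accounts of the rounds in the incomplete block. Split the initial weight of each token into the part subtracted in settlements, the part discarded, and the part left at the end. By \eqref{eq:lambda}, the weights subtracted in any one settlement contribute at most zero.

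A settlement that removes the head of queue $j$ discards weight at most $\sum_{i>j}kw_i\le kw_j/(B-1)$. That head had initial weight $w_j$, and it is removed only once. The initial weights of all tokens sum to at most $T$. The total discarded weight is therefore at most $kT/(B-1)$.

Queue $j$ never holds more than $kw_j$ units of weight. An incomplete block at level $j$ has fewer than $kw_j$ rounds, and queue $j$ is then empty. The weight left at the end and the length of the incomplete block thus sum to at most $\sum_jkw_j\le kB^n/(B-1)\le kT/(B-1)$.

Accounts are at most $2$, so the difference is at most $4kT/(B-1)$. Finally, $B-1\ge T^{1/n}-2\ge T^{1/n}/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $\conv\G$ $\gamma$-shatters a tree $s$ of depth $T$, then $\Reg_T\ge\frac1T\sum_ts_t(z_{1:t})$ on every path. Lemma~\ref{lem:path} gives $\Val_T\ge\gamma$, which proves the lower bound.

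The upper bound is trivial for $T<4^n$, since $\Val_T\le1$, $D_n\ge-1$ and the last term exceeds $2$. Let $T\ge4^n$. Fix $\gamma>D_n$ and take $c$ from Lemma~\ref{lem:price}. We run the schedule along an arbitrary sequence $z_{1:T}$. Each token will also store a point of $\Z$.

Consider a block $I$ at level $j$, and let $h_1,\ldots,h_{j-1}$ be the points stored by the heads of the earlier queues. The price in force during $I$ is $\pi=c_j(h_{1:j-1},\cdot)$. For $t\in I$ set
\[
a_t(g)=g(z_t)-\pi(z_t).
\]
When the block is complete, we select rounds $t_1,\ldots,t_k\in I$, with repetitions allowed. The $i$-th token receives the point $z_{t_i}$ and the account $a_{t_i}$. Then
\[
\sup_g\frac{e_I(g)}{|I|}=\sup_{g\in\G}\Big\{\frac1{|I|}\sum_{t\in I}g(z_t)-\frac1k\sum_{i=1}^kg(z_{t_i})\Big\}-\Big\{\frac1{|I|}\sum_{t\in I}\pi(z_t)-\frac1k\sum_{i=1}^k\pi(z_{t_i})\Big\}.
\]
Suppose the $t_i$ are independent and uniform on $I$. The second term has mean zero. With an independent copy $t'_1,\ldots,t'_k$, the mean of the first term is at most
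\[
\En\sup_g\frac1k\sum_i\big(g(z_{t_i'})-g(z_{t_i})\big)=\En\sup_g\frac1k\sum_i\epsilon_i\big(g(z_{t_i'})-g(z_{t_i})\big)\le2\rad_k .
\]
Some selection therefore satisfies $\sup_ge_I(g)\le2|I|\rad_k$. We choose such a selection, and the vector $\lambda$ in each settlement, by a fixed deterministic rule.

By \eqref{eq:invariant}, at a settlement the head of queue $j$ has the account $g\mapsto g(h_j)-c_j(h_{1:j})$, where $h_1,\ldots,h_n$ are the points of the current heads. These accounts are balanced by Lemma~\ref{lem:price}.

The price in force in round $t$ is determined by $z_{1:t-1}$. Denote it by $s_t(z_{1:t-1},\cdot)$. This defines a tree of depth $T$ whose nodes have value less than $\gamma$. Lemma~\ref{lem:ledger} shows that on every path
\begin{equation}\label{eq:pathwise}
\Reg_T\le\frac1T\sum_{t=1}^Ts_t(z_{1:t})+2\rad_k+8k\,T^{-1/n}.
\end{equation}
Apply Lemma~\ref{lem:path} and let $\gamma$ decrease to $D_n$.
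\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
Suppose that $\conv\G$ $\gamma$-shatters a tree $s$ of depth $n$, and let $\eta>0$. Point masses belong to $\QD$, so the adversary can answer each $f_t$ with an $x_t$ such that $s_t(z_{1:t})\ge\gamma-\eta$. Some $g\in\conv\G$ then has $g(z_t)\ge\gamma-\eta$ for all $t$. Hence $H_n\ge\gamma-\eta$, and so $H_n\ge D_n$. The second inequality follows by restricting the learner to point masses.

For the third, consider any strategy whose random draws are all finitely supported, and run it against a fixed sequence $x_{1:T}$. The law $\bar q_t$ of $f_t$ lies in $\QD$ and depends only on $x_{1:t-1}$. Thus $(\bar q_t)$ is a deterministic strategy in $\Gmix$, and
\begin{equation}\label{eq:marginal}
\sup_{g\in\G}\frac1T\sum_{t}g(\bar q_t,x_t)=\sup_{g\in\G}\En\,\frac1T\sum_tg(f_t,x_t)\le\En\,\Reg_T .
\end{equation}
A bound that a deterministic strategy satisfies on all fixed sequences also holds against adaptive adversaries. Starting from a nearly optimal strategy gives $\Val_T(\Gmix)\le\Val_T(\G)$.
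\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
In the construction above, let $\bar f_t\in\F$ be the mean of $\bar q_t$. By convexity $g(\bar f_t,x_t)\le g(\bar q_t,x_t)$. The performance of the deterministic strategy $(\bar f_t)$ is therefore at most the middle term of \eqref{eq:marginal}. This proves the first assertion. Uniform weights then give $H_T\le\Val_T$, and $D_T\le H_T$ is part of Lemma~\ref{lem:basic}.

For the last inequality we may again assume $T\ge4^n$. Fix $\gamma>D_n$. Run the construction in the proof of Theorem~\ref{thm:main} with $k=1$, but now draw the selected round of each completed block uniformly at random. The heads are still balanced at every settlement. Let $\pi_t$ be the price in force in round $t$. The learner draws $f_t$ from some $q\in\QD$ with $\sup_x\En_{f\sim q}\pi_t(f,x)\le\gamma$.

Fix $x_{1:T}$ and $g\in\G$. Let $\xi_t=e_I(g)$ if a block $I$ is completed in round $t$, and let $\xi_t=0$ otherwise. Given everything that precedes the random selection at the end of round $t$, the variable $\xi_t$ has mean zero. Lemma~\ref{lem:ledger} holds for every outcome of the draws, so
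\[
\En\sum_tg(z_t)\le\En\sum_t\pi_t(z_t)+\En\sum_t\xi_t+8T^{1-1/n}\le T\gamma+8T^{1-1/n}.
\]
The middle term of \eqref{eq:marginal} is thus at most $\gamma+8T^{-1/n}$ for every $x_{1:T}$. The strategy $(\bar f_t)$ shows that $\Val_T\le\gamma+8T^{-1/n}$. Let $\gamma$ decrease to $D_n$. The statement about limits follows by letting first $T$ and then $n$ tend to infinity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
The bound is trivial if $T/m<4^n$. Otherwise, treat each group of $m$ consecutive rounds as a single round with outcome $\zeta=z_{1:m}\in\Z^m$, and write $g(\zeta)=\frac1m\sum_ig(z_i)$. The operator $\val^{(m)}=\val_{z_1}\cdots\val_{z_m}$ satisfies \eqref{eq:val}. Run the schedule over the $T/m$ groups with $k=1$.

At level $j$ use the price $\pi^j(\zeta)=\sup_{g\in K_j}g(\zeta)$, for which $\val^{(m)}(\pi^j)=\Val_m(K_j)$. The accounts are $a_t(g)=g(\zeta_t)-\pi^j(\zeta_t)$. The token of a completed block receives the average of the accounts of that block, so $e_I=0$. A token at level $j$ has an account that is nonpositive on $K_j\cap\conv\G$. These sets cover $\conv\G$, so the heads are always balanced. Lemma~\ref{lem:ledger}, followed by Lemma~\ref{lem:path} for $\val^{(m)}$, gives the result.
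\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:local}}]
The classes $\G$ and $\mathcal C$ define the same $\Reg_T$, so $\Val_\infty(U)\le\Val_\infty(\G)$ for all $U$. Conversely, let $\gamma$ exceed the right-hand side. The set $\mathcal C$ is compact by Tychonoff's theorem, so it is covered by finitely many $U_j$ with $\Val_\infty(U_j)<\gamma$. Choose $m$ with $\Val_m(U_j)<\gamma$ for all $j$, and let $T\to\infty$ in Theorem~\ref{thm:local}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:highprob}}]
The claim is trivial for $T<4^n$. Otherwise take the tree $s$ from \eqref{eq:pathwise}, and play $q_t$ with $\sup_x\En_{f\sim q_t}s_t(z_{1:t-1},(f,x))\le\gamma$. The variables $s_t(z_{1:t})$ lie in $[-1,1]$ and have conditional means at most $\gamma$. By the Azuma--Hoeffding inequality, their sum exceeds $T\gamma+\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$.
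\end{proof}

\section{A Game with an Exponential Horizon}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
Let $d=n-1$. A \emph{symbol} is a pair $(\kappa,\nu)$ consisting of a \emph{rank} $\kappa\in[d]$ and a \emph{label} $\nu\in\{1,2,\ldots\}$. For strings of symbols, $y\preceq x$ means that $y$ is a prefix of $x$, possibly equal to $x$, and $|x|$ denotes length.

The adversary's moves are the nonempty finite strings. The learner's moves are the pairs $(j,y)$, where $j\in\{0,\ldots,d\}$ and $y$ is a finite string. There is one test for each infinite string $\sigma$. Write $\kappa_1,\kappa_2,\ldots$ for the ranks in $\sigma$. Say that $\sigma$ \emph{clears} $(j,l)$ if there is a position $i\ge l$ with $\kappa_i\le j$, and the first such position has $\kappa_i=j$. Define
\[
g_\sigma((j,y),x)=
\begin{cases}
-1&\text{if }y\not\preceq x\text{ and }y\preceq\sigma,\\
1&\text{if }y\not\preceq x\text{ and }y\not\preceq\sigma,\\
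-1&\text{if }y\preceq x\text{ and }x\not\preceq\sigma,\\
\alpha&\text{if }y\preceq x\preceq\sigma\text{ and }j=0,\\
-\alpha&\text{if }y\preceq x\preceq\sigma,\ j\ge1,\text{ and $\sigma$ clears }(j,|x|),\\
1&\text{if }y\preceq x\preceq\sigma,\ j\ge1,\text{ and $\sigma$ does not clear }(j,|x|).
\end{cases}
\]

\emph{Part (a).} Let $x_0$ be the empty string. The learner plays $f_t=(t,x_{t-1})$ for $t\le d$, and $f_{d+1}=(0,x_d)$. It suffices to find two rounds whose payoffs sum to at most zero under every test, and to give each of them weight $1/2$.

Suppose that $x_{t-1}\not\preceq x_t$ for some $t$, and take the first such $t$. Then $t\ge2$ and $x_{t-2}\preceq x_{t-1}$. If $x_{t-1}\preceq\sigma$, round $t$ pays $-1$. Otherwise round $t-1$ pays $-1$. These two rounds are as required.

Now suppose that $x_1\preceq\cdots\preceq x_{d+1}$. Let $l_t=|x_t|$, and let $\kappa_i$ denote the ranks in $x_{d+1}$. For $l_1\le i\le l_d$, put $J(i)=\max\{t\le d:l_t\le i\}$. Let $i$ be the first position in this range with $\kappa_i\le J(i)$. It exists because $J(l_d)=d$. Set $j=\kappa_i$. Then $l_j\le l_{J(i)}\le i$, and every $i'$ with $l_j\le i'<i$ has $\kappa_{i'}>J(i')\ge j$. So every $\sigma$ that extends $x_{d+1}$ clears $(j,l_j)$. For such $\sigma$, round $j$ pays $-\alpha$ and round $d+1$ pays $\alpha$. For all other $\sigma$, round $d+1$ pays $-1$. Rounds $j$ and $d+1$ are therefore as required.

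Thus $H_n(\G)\le0$. The remaining assertions of (a) follow from Lemma~\ref{lem:basic}.

\emph{Part (b).} Any $k$ points of $\Z$ involve at most $2k$ strings. Add the empty string to this list, and let $w$ be the longest member that is a prefix of $\sigma$. The string $w$ determines which members are prefixes of $\sigma$. If $x\preceq w$, then whether $\sigma$ clears $(j,|x|)$ is determined by $w$ and by whether $\sigma$ clears $(j,|w|+1)$. The tests therefore take at most $N=(2k+1)2^d$ patterns of values on the $k$ points. Massart's finite class bound $\sqrt{2\log N/k}$ gives the estimate for $\rad_k$.

For the sequential complexity, start with $w$ empty. At step $t$ present the point $((0,\emptyset),x)$, where $x$ is $w$ followed by the symbol $(1,t)$. Replace $w$ by $x$ if $\epsilon_t=1$. Let $\sigma$ extend the final $w$ by symbols with label $T+1$. Then $g_\sigma$ equals $\alpha$ at the steps with $\epsilon_t=1$, and $-1$ at the others. Hence $\Rad_T\ge1/2$.

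\emph{Part (c).} By Lemma~\ref{lem:basic} and the first assertion of Theorem~\ref{thm:convex}, it suffices to defeat a deterministic learner in $\Gmix$. The adversary builds $\sigma$ one symbol at a time, and $x_t$ consists of its first $t$ symbols.

After seeing $q_t$, the adversary takes a label $\nu_t$ that occurs in no string in the support of $q_t$. Call a move $(j,y)$ in this support \emph{valid} if $y\preceq x_{t-1}$. The string of an invalid move is a prefix of neither $x_t$ nor $\sigma$, so the move pays $1$ under $g_\sigma$. A valid move with $j=0$ pays $\alpha$.

To choose the ranks, the adversary keeps counters $S_1,\ldots,S_d$, initially zero. In round $t$ it does the following.
\begin{enumerate}
\item For each $j\in[d]$, add to $S_j$ the $q_t$-mass of the valid moves with first coordinate $j$.
\item Let $\kappa_t$ be the smallest $j<d$ with $S_{j+1}+\cdots+S_d\ge4\alpha S_j$. If there is none, let $\kappa_t=d$.
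\item Reset $S_j$ to zero for all $j\ge\kappa_t$.
\end{enumerate}
After round $T$, the string $\sigma$ continues with symbols of rank $d$.

By the definition of clearing, the mass removed from $S_{\kappa_t}$ in round $t$ pays $-\alpha$ per unit, and the mass removed from the later counters pays $1$ per unit. The counter $S_d$ is reset in every round. Mass that is never removed thus lies in counters $j<d$, and it pays $1$ per unit.

Consider the counters just before the reset in round $t$. If $\kappa_t=j<d$, put $U=S_{j+1}+\cdots+S_d$. Since $(1-\alpha)U\ge3\alpha S_j$, the removed mass pays
\[
U-\alpha S_j\ge\alpha(U+S_j).
\]
If $\kappa_t=d$, then $S_{j+1}<4\alpha S_j$ for all $j<d$. Hence $S_d\le(4\alpha)^{d-1}T\le1/4$, and the removed mass pays
\[
-\alpha S_d\ge\alpha S_d-\alpha/2.
\]
Altogether the mass, which totals $T$, pays at least $\alpha$ per unit, up to a shortfall of at most $\alpha/2$ per round. Therefore $\sum_tg_\sigma(q_t,x_t)\ge\alpha T/2$.
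\end{proof}

\end{document}
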